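\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathcal I}
\newcommand{\MA}{\mathrm{MA}_{\mathrm{ctble}}}

\title{Translation-invariant charges and the stationary guarantee in stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite two-player zero-sum stochastic games whose expected stage payoffs are integrated against a translation-invariant charge. We prove that, in every such game, a player can guarantee for all these charges simultaneously exactly what he can guarantee with stationary strategies. Assuming Martin's axiom for countable partial orders, a consequence of the continuum hypothesis, we construct one charge under which, in all games at once, the lower and upper values are the stationary guarantees of the two players. Every number between Player~1's stationary guarantee and the classical value is then a lower value under some translation-invariant charge. Without the axiom, we prove the statements on lower values for games that have no cycle of two or more states with equal stationary guarantees. For absorbing games we obtain a formula that contains Neyman's formula for the Big Match. An example shows that removing the axiom in general would require the construction of a special ultrafilter. A second example shows that the lower value can exceed the classical value.
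\end{abstract}

\maketitle

\section{Introduction}

Neyman \cite{Ney26}, following work of Flesch, Predtetchinski, Sudderth and Venel \cite{FPSV} on Markov decision processes (MDPs), considers finite two-player zero-sum stochastic games in which the expected stage payoffs are integrated against a translation-invariant charge. His main theorem concerns the Big Match \cite{BF68}. It provides two such charges $\rho$ and $\nu_0$, carried by disjoint sets of stages, for which the lower value under $\alpha\rho+(1-\alpha)\nu_0$ is $\alpha/(1+\alpha)$. The lower value thus runs from $0$, which is all that stationary strategies secure for Player~1, to the classical value $1/2$.

For a general game, he compares the classical value $v$ with three guarantees of Player~1. The first, $V^{\mathrm{stat}}$, is the supremum of what stationary strategies guarantee. The second, $V^{\mathrm{rob}}$, is the supremum of what one strategy can guarantee for all translation-invariant charges. The third, $V^{\mathrm{fix}}$, is the infimum of the lower values under these charges. He observes that
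\[
 V^{\mathrm{stat}}\le V^{\mathrm{rob}}\le V^{\mathrm{fix}}\le v,
\]
and asks when each inequality is strict and which numbers occur as lower values \cite[Section~6]{Ney26}.

Theorem~\ref{thm:rob} shows that the first inequality is never strict:
\[
 V^{\mathrm{rob}}=V^{\mathrm{stat}}\qquad\text{in every finite stochastic game.}
\]

Our main result, Theorem~\ref{thm:main}, carries the fixed-charge theorem from the Big Match to all finite stochastic games. It assumes Martin's axiom for countable partial orders, which follows from the continuum hypothesis. It gives one translation-invariant charge $\nu$, independent of the game, such that
\[
 \sup_\sigma\inf_\tau\nu(s,\sigma,\tau)=V^{\mathrm{stat}}(s)
\]
in every game and at every initial state $s$, even if Player~2 is restricted to pure replies. Under the axiom, therefore, $V^{\mathrm{fix}}=V^{\mathrm{stat}}$, and the lower values under $\alpha\rho+(1-\alpha)\nu$ cover $[V^{\mathrm{stat}}(s),v(s)]$. Moreover, a game then has a value under every translation-invariant charge if and only if both players have stationary $\varepsilon$-optimal strategies for all $\varepsilon>0$.

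Theorem~\ref{thm:zfc} needs no additional axiom. It proves the statements on lower values, with Neyman's charge $\nu_0$, for all games that have no cycle of two or more states on which $V^{\mathrm{stat}}$ is constant. For absorbing games it also computes the lower value under $\alpha\rho+(1-\alpha)\nu_0$, and shows that the set of all lower values is exactly $[V^{\mathrm{stat}}(s),v(s)]$.

We do not know whether the axiom can be removed from Theorem~\ref{thm:main}. Proposition~\ref{prop:ultra} shows that doing so, even for one game with two nonabsorbing states, would strengthen a theorem of Fla\v skov\'a \cite{Fla06} on ultrafilters. Proposition~\ref{prop:above} shows that in general the set of lower values may extend above $v$.

The closest earlier results on stationary guarantees are those of Flesch, Thuijsman and Vrieze, who work with the limiting average. They show that nonimproving strategies do no better than stationary ones \cite{FTV98}, whereas Markov strategies can do strictly better \cite{FTV99}. By Theorem~\ref{thm:rob}, no such advantage holds for all translation-invariant charges simultaneously.

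The difficulty in a general game is that each interval of low payoffs may have a price for Player~2. Moreover, since it is the expected payoffs that are integrated, these intervals must occur at deterministic times. Proposition~\ref{prop:window} shows, by a compactness argument on Player~1's continuation strategies, that the price is negligible when the interval is placed at random in a sufficiently long block of stages.

\section{Charges and games}

\paragraph{Charges.}
A \emph{charge} is a finitely additive probability $\mu$ on all subsets of $\N=\{1,2,\dots\}$, and $\mu(g)$ is the integral of a bounded sequence $g$. Let $\I$ be the set of \emph{translation-invariant} charges, those with $\mu(E+1)=\mu(E)$ for all $E$. For $\mu\in\I$, the number $\mu(g)$ lies between $\liminf g_t$ and $\limsup g_t$, and does not change when $g$ is shifted. The set $\I$ is convex, and it is compact in the weakest topology that makes all maps $\mu\mapsto\mu(g)$ continuous.

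A \emph{window} is a finite interval in $\N$. If $\theta_N$ is an average of uniform distributions on windows of length $N$, then $|\theta_N(E+1)-\theta_N(E)|\le1/N$. Hence the limit of $(\theta_N)$ along a nonprincipal ultrafilter belongs to $\I$. We fix such a limit $\rho$ of the uniform distributions on $\{1,\dots,N\}$.

\paragraph{Games.}
A game has a finite state set $S$, finite action sets $I(s)$ and $J(s)$, payoffs $r(s,i,j)$ normalized to lie in $[0,1]$, and transitions $p(\cdot\mid s,i,j)$. Player~1 maximizes. Past states and actions are observed, and strategies are behavioral. We extend $r$ and $p$ bilinearly to mixed actions, and for $f\in\mathbb R^S$ we put
\[
 Pf(s,x,y)=\sum_{s'}p(s'\mid s,x,y)f(s').
\]
Let $r_t$ be the payoff at stage $t$ and $g_t=\E_{s,\sigma,\tau}[r_t]$. Put $\mu(s,\sigma,\tau)=\mu(g)$ and
\[
 \underline v_\mu(s)=\sup_\sigma\inf_\tau\mu(s,\sigma,\tau),\qquad
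 \overline v_\mu(s)=\inf_\tau\sup_\sigma\mu(s,\sigma,\tau).
\]
Thus $V^{\mathrm{rob}}(s)=\sup_\sigma\inf_{\tau,\mu}\mu(s,\sigma,\tau)$ and $V^{\mathrm{fix}}(s)=\inf_\mu\underline v_\mu(s)$, with $\mu$ ranging over $\I$. The lower value is Lipschitz along segments of $\I$.

The normalized $n$-stage values $v_n$ and $\lambda$-discounted values $v_\lambda$ converge to a common limit $v$ \cite{BK76}. For each $\varepsilon>0$, each player has a strategy that guarantees $v$ up to $\varepsilon$ in all sufficiently long finite games (\cite{Koh74} for absorbing games, \cite{MN81} in general). In particular, $\underline v_\rho=v$.

\paragraph{Martin's axiom.}
Let $\mathfrak c$ be the cardinality of the continuum. A subset of a partial order is \emph{dense} if every element has an extension in it. The axiom $\MA$ states that, given fewer than $\mathfrak c$ dense subsets of a countable partial order, some filter meets them all. We use it only for trees, where filters are chains. For countably many dense sets the conclusion follows by induction, so the continuum hypothesis implies $\MA$; see \cite{BJ95} for background. All results are proved in ZFC unless this axiom is mentioned.

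\section{The stationary guarantee}

For a stationary strategy $x$ of Player~1, let $w_x$ be the limiting-average value of the MDP in which Player~2 minimizes against $x$. Then $\inf_\tau\mu(s,x,\tau)=w_x(s)$ for every $\mu\in\I$ \cite[Remark~7]{Ney26}. We abbreviate
\[
 w=V^{\mathrm{stat}}=\sup_x w_x,
\]
and let $\overline w$ be the corresponding guarantee of Player~2. Thus
\begin{equation}\label{eq:trivial}
 w\le V^{\mathrm{rob}}\le\underline v_\mu\le\overline v_\mu\le\overline w\qquad(\mu\in\I).
\end{equation}

Call $(x,u,h)$, with $x$ stationary and $u,h\in\mathbb R^S$, a \emph{subsolution} if for all $s$ and $j$ we have $Pu(s,x(s),j)\ge u(s)$ and, in case of equality,
\[
 r(s,x(s),j)+Ph(s,x(s),j)\ge u(s)+h(s).
\]
Every $x$ belongs to a subsolution $(x,w_x,h)$; see \cite{Bla62} or \cite[Lemma~3]{Ney26}. Conversely, every subsolution satisfies $u\le w_x\le w$. Indeed, after adding a large multiple of $u$ to $h$, the displayed inequality holds for all $s$ and $j$. Sum it along the play and use that $u(s_t)$ is a submartingale.

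\begin{lemma}\label{lem:sub}
For every $\varepsilon>0$ there is a subsolution with $u\ge w-\varepsilon$.
\end{lemma}

\begin{proof}
Take finitely many subsolutions $(x^k,u^k,h^k)$ with $\max_ku^k\ge w-\varepsilon$. At each state $s$, let $(x(s),u(s),h(s))$ be copied from an index $k$ that maximizes $(u^k(s),h^k(s))$ lexicographically. For this $k$ and any $j$, we have $Pu\ge Pu^k\ge u(s)$ at $(s,x(s),j)$. If equality holds throughout, then $u=u^k$, and so $h\ge h^k$, on the support of the transition. Hence $r+Ph\ge r+Ph^k\ge u(s)+h(s)$.
\end{proof}

\begin{lemma}\label{lem:improve}
There do not exist a nonempty set $C\subseteq S$, a number $\eta>0$, and mixed actions $x(s)$ and numbers $h(s)$ for $s\in C$, such that one of the following holds at $(s,x(s),j)$ for every $s\in C$ and $j\in J(s)$:
\begin{enumerate}
\item[(a)] $Pw>w(s)$;
\item[(b)] $Pw=w(s)$, the next state is surely in $C$, and $r+Ph\ge w(s)+\eta+h(s)$.
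\end{enumerate}
\end{lemma}

\begin{proof}
Suppose they exist. Choose $\varepsilon\in(0,\eta]$ such that $Pw>w(s)+2\varepsilon$ whenever (a) holds. Take a subsolution $(x',u',h')$ with $w-\varepsilon\le u'\le w$. Replace it on $C$ by $(x,w+\varepsilon,h)$, and call the result $(x'',u'',h'')$. Then $u''>u'$ on $C$ and $u''=u'$ elsewhere.

At $s\notin C$ we have $Pu''\ge Pu'\ge u''(s)$. Equality forces the transition to avoid $C$, and then the inequality for $h'$ is the one required for $h''$. At $s\in C$, case (a) gives $Pu''\ge Pw-\varepsilon>u''(s)$. Case (b) gives $Pu''=u''(s)$ and $r+Ph''\ge u''(s)+h''(s)$. Thus $(x'',u'',h'')$ is a subsolution, although $u''>w$ on $C$.
\end{proof}

Taking $C=\{s\}$, we see that against every mixed action $x$ at $s$, Player~2 has an action $j$ with $Pw(s,x,j)\le w(s)$. We call such an action \emph{safe}. A Player~2 who knows $\sigma$ and uses safe actions makes $w(s_t)$ a supermartingale.

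\section{Windows and the robust guarantee}

A \emph{position} is a pair $\omega=(s,\sigma)$ of a state and a strategy of Player~1 from that state; we write $w(\omega)=w(s)$. The set $\Omega$ of positions is compact and metrizable in the product topology. Along a play, $\omega_n$ denotes the state at stage $n$ together with Player~1's continuation strategy.

Fix $N\in\N$ and $L\ge0$. For $t\ge0$ and $T\ge1$, put
\[
 \Phi_t(\omega)=\min_\tau\E_{\omega,\tau}\Bigl[\frac1N\sum_{n=t+1}^{t+N}r_n+Lw(s_{t+N+1})\Bigr],
 \qquad
 \overline\Phi_T=\frac1T\sum_{t=0}^{T-1}\Phi_t.
\]
The term with weight $L$ charges Player~2 for the state in which he leaves the game. The minimum may be taken over the finitely many pure strategies for $t+N$ stages, so $\Phi_t$ is continuous. Safe play gives $0\le\Phi_t\le1+Lw$. Since Player~2 may follow any $\tau$ for $n$ stages and then optimize,
\begin{equation}\label{eq:dp}
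 \Phi_{n+t}(\omega)\le\E_{\omega,\tau}[\Phi_t(\omega_{n+1})].
\end{equation}

\begin{proposition}\label{prop:window}
For every $N$ and $L$,
\[
 \limsup_{T\to\infty}\ \max_{\omega\in\Omega}\bigl(\overline\Phi_T(\omega)-(1+L)w(\omega)\bigr)\le0.
\]
\end{proposition}

\begin{proof}
Suppose that the left side equals $d>0$. Put $\Psi=\limsup_T\overline\Phi_T$, so that $\Psi\le(1+L)w+d$. Let $\Omega^*$ be the set of positions at which equality holds.

\medskip\noindent\textbf{Step 1: $\Omega^*$ is nonempty.}
Choose $T_k\to\infty$ and positions $\omega^k$ such that $\overline\Phi_{T_k}(\omega^k)-(1+L)w(\omega^k)\to d$. Let Player~2 play safely from $\omega^k$, and let $\kappa_k$ be the average of the laws of $\omega_1,\dots,\omega_{T_k}$. Then $\int w\,d\kappa_k\le w(\omega^k)$. By \eqref{eq:dp},
\[
 \int\Phi_t\,d\kappa_k\ge\frac1{T_k}\sum_{n=0}^{T_k-1}\Phi_{n+t}(\omega^k)
 \ge\overline\Phi_{T_k}(\omega^k)-\frac{(1+L)t}{T_k}.
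\]
A weak limit point $\kappa$ of $(\kappa_k)$ therefore satisfies $\int(\Phi_t-(1+L)w)\,d\kappa\ge d$ for every $t$. Average over $t<T$ and apply Fatou's lemma to obtain $\int(\Psi-(1+L)w)\,d\kappa\ge d$. Hence $\kappa(\Omega^*)=1$.

\medskip\noindent\textbf{Step 2: Actions that keep the position in $\Omega^*$.}
Let $\omega\in\Omega^*$ have state $s$ and first mixed action $x$, and let Player~2 play $j$. There are finitely many possible values of $\omega_2$, so \eqref{eq:dp} with $n=1$ gives
\[
 (1+L)w(s)+d=\Psi(\omega)\le\E[\Psi(\omega_2)]\le(1+L)Pw(s,x,j)+d.
\]
Thus $Pw(s,x,j)\ge w(s)$, and in case of equality $\omega_2\in\Omega^*$ almost surely.

Let $C$ be the set of states of positions in $\Omega^*$. For $s\in C$, let $X^*(s)$ be the set of first mixed actions of these positions at $s$, and put
\[
 J^*(s)=\{j:Pw(s,x,j)=w(s)\text{ for all }x\in X^*(s)\}.
\]
Some finite average $x^\circ(s)$ of elements of $X^*(s)$ satisfies $Pw(s,x^\circ(s),j)>w(s)$ for all $j\notin J^*(s)$. Since there is a safe action against $x^\circ(s)$, the set $J^*(s)$ is nonempty.

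Let $X(s)$ be the polytope of mixed actions $x$ such that $Pw(s,x,j)\ge w(s)$ for all $j$, with equality and with $p(C\mid s,x,j)=1$ for $j\in J^*(s)$. It contains $X^*(s)$ and $x^\circ(s)$.

\medskip\noindent\textbf{Step 3: A restricted game.}
Consider the finite stochastic game on $C$ in which Player~1's actions are the vertices of $X(s)$ and Player~2's actions are the elements of $J^*(s)$. Denote its values by $v'_n$, $v'_\lambda$ and $v'$.

Fix $\omega=(s,\sigma)\in\Omega^*$ and $n=T+N-1$. Let Player~2 use against $\sigma$ the Markov strategy obtained by backward induction in the $n$-stage restricted game. By Step~2, the position stays in $\Omega^*$. Hence Player~1's mixed actions lie in $X(s_t)$, the process $w(s_t)$ is a martingale, and $\sum_{t\le n}g_t\le nv'_n(s)$. Since payoffs are nonnegative,
\[
 \overline\Phi_T(\omega)\le\frac nT\,v'_n(s)+Lw(s).
\]
Letting $T\to\infty$ gives $v'\ge w+d$ on $C$.

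\medskip\noindent\textbf{Step 4: A better stationary strategy.}
We now perturb a discounted optimal strategy of the restricted game, a device taken from \cite{FTV98}. Fix $\lambda$ with $v'_\lambda>w+d/2$ on $C$. Let $x^\lambda(s)\in X(s)$ be optimal in Shapley's equation for $v'_\lambda$, and put $h=(1-\lambda)v'_\lambda/\lambda$. For $s\in C$ and $j\in J^*(s)$,
\[
 (r+Ph)(s,x^\lambda(s),j)\ge v'_\lambda(s)+h(s)>w(s)+d/2+h(s).
\]
For small $\gamma>0$, the strict inequality persists with $x=(1-\gamma)x^\lambda+\gamma x^\circ$ in place of $x^\lambda$. Then $x$ satisfies condition (b) of Lemma~\ref{lem:improve}, with $\eta=d/2$, for $j\in J^*(s)$. It satisfies condition (a) for all other $j$. This contradicts that lemma.
\end{proof}

For the next two statements, fix a game, an initial state $s$, a strategy $\sigma$ of Player~1, and $\varepsilon>0$. A \emph{plan} of length $n\ge0$ is a pure strategy of Player~2 for the first $n$ stages. Against $\sigma$, it determines $g_1,\dots,g_n$ and its \emph{level} $\E[w(s_{n+1})]$. A plan is \emph{admissible} if its level is less than $w(s)+\varepsilon$. The admissible plans include the empty plan, and they form a countable tree under extension.

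The following lemma says that Player~2 can obtain low payoffs on windows that imitate a prescribed charge on finitely many test sequences.

\begin{lemma}\label{lem:plan}
Let $\pi_0$ be an admissible plan, $\mu\in\I$, $N\in\N$, and let $f=(f_t)$ be a sequence in $[0,1]^q$. There are an admissible extension of $\pi_0$, of some length $n$, and an average $\theta$ of uniform distributions on windows of length $N$ in $\{1,\dots,n\}$, such that
\begin{equation}\label{eq:plan}
 \|\theta(f)-\mu(f)\|_\infty\le\frac1N,\qquad \theta(g)\le w(s)+\varepsilon+\frac1N.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The constants.}
Put $\gamma=1/(7N)$, and choose an integer $m\ge(q+1)/\gamma^3$. Let $\ell$ be the infimum of the levels of the plans that extend $\pi_0$, including $\pi_0$ itself. Choose $L>0$ with
\[
 \ell+(m+1)/L<w(s)+\varepsilon,
\]
and an extension $\pi_1$ of $\pi_0$, of length $n_1$, whose level is at most $\ell+1/L$. By Proposition~\ref{prop:window}, there is $T$ with $\overline\Phi_T\le(1+L)w+\gamma$ on $\Omega$.

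\medskip\noindent\textbf{Step 2: The blocks.}
Put $F_b=\frac1{TN}\sum_{t=0}^{T-1}\sum_{n=1}^Nf_{b+t+n}$. Invariance gives $\mu(F)=\mu(f)$. Every linear functional, evaluated at $\mu(F)$, is at most its upper limit along $(F_b)$. Hence $\mu(F)$ is in the convex hull of the compact set of limit points of $(F_b)$. Write it as a convex combination of $q+1$ limit points, and round the weights to multiples of $1/m$. This yields $m$ limit points, with repetitions, whose mean is within $(q+1)/m\le\gamma$ of $\mu(f)$. We can therefore choose $b_1\ge n_1$ and $b_{k+1}\ge b_k+T+N$ such that
\begin{equation}\label{eq:blocks}
 \Bigl\|\frac1m\sum_{k=1}^mF_{b_k}-\mu(f)\Bigr\|_\infty\le2\gamma.
\end{equation}

\medskip\noindent\textbf{Step 3: A plan for each choice of offsets.}
Given $t_1,\dots,t_m\in\{0,\dots,T-1\}$, let $W_k=\{b_k+t_k+1,\dots,b_k+t_k+N\}$, and let $\theta$ be the average of the uniform distributions on $W_1,\dots,W_m$. Extend $\pi_1$ to the end of $W_m$ as follows. From stage $b_k+1$ to the end of $W_k$, Player~2 follows a pure strategy that attains $\Phi_{t_k}(\omega_{b_k+1})$. At all other stages he plays safely. Both choices are made by rules fixed in advance.

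Let $A_k=\E[w(s_{b_k+1})]$ and $B_k=\E[w(s_{b_k+t_k+N+1})]$, and let $\bar g_k$ be the average of $g$ on $W_k$. Then
\begin{equation}\label{eq:Z}
 \bar g_k+LB_k=\E[\Phi_{t_k}(\omega_{b_k+1})].
\end{equation}
Safe play gives $A_1\le\ell+1/L$ and $A_{k+1}\le B_k$. The bound $\Phi_t\le1+Lw$ gives $B_k\le A_k+1/L$. Hence all $A_k$ and $B_k$ are less than $w(s)+\varepsilon$, and the plan is admissible.

Its level $B_m$ is at least $\ell$, so $\sum_k(B_k-A_k)\ge B_m-A_1\ge-1/L$. Consequently
\[
 Z:=\frac1m\sum_{k=1}^m\bigl(\bar g_k+LB_k-(1+L)A_k\bigr)
 \ge\theta(g)-\frac1m\sum_{k=1}^mA_k-\frac1m.
\]
For every choice of offsets, then,
\begin{equation}\label{eq:Zbounds}
 Z\ge-2,\qquad \theta(g)\le w(s)+\varepsilon+Z+\gamma.
\end{equation}

\medskip\noindent\textbf{Step 4: Choice of the offsets.}
Draw $t_1,\dots,t_m$ independently and uniformly. The law of $\omega_{b_k+1}$ under the plan depends only on $t_1,\dots,t_{k-1}$. By \eqref{eq:Z} and the choice of $T$, the mean of $Z$ is therefore at most $\gamma$.

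The vector $\theta(f)$ is an average of $m$ independent vectors in $[0,1]^q$ with means $F_{b_k}$. By Chebyshev's inequality and \eqref{eq:blocks}, the event $\|\theta(f)-\mu(f)\|_\infty\le3\gamma$ has probability at least $1-q/(m\gamma^2)\ge1-\gamma$. Since $Z+2\ge0$, some choice of offsets in this event has $Z+2\le(2+\gamma)/(1-\gamma)$, and so $Z\le6\gamma$. For this choice, \eqref{eq:Zbounds} gives \eqref{eq:plan}.
\end{proof}

\begin{proposition}\label{prop:open}
Let $\mathcal O$ be a family of nonempty open subsets of $\I$. Suppose that $\mathcal O$ is countable, or that $|\mathcal O|<\mathfrak c$ and $\MA$ holds. Then there is a pure strategy $\tau$ such that every $O\in\mathcal O$ contains a charge $\mu$ with $\mu(s,\sigma,\tau)\le w(s)+\varepsilon$.
\end{proposition}

\begin{proof}
For each $O$, choose $\mu_O\in O$ and a sequence $f^O$ in some cube $[0,1]^q$ such that $O$ contains every $\mu\in\I$ with $\mu(f^O)=\mu_O(f^O)$. For each $N$, consider the admissible plans for which some $\theta$ as in Lemma~\ref{lem:plan} satisfies \eqref{eq:plan} with $\mu_O$ and $f^O$. By that lemma, they form a dense set.

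Take a chain of admissible plans that meets all these dense sets. Its members have unbounded length, so its union is a pure strategy $\tau$. For fixed $O$, let $\theta_N$ be the distribution supplied by the dense set with index $(O,N)$, and let $\mu$ be the limit of $(\theta_N)$ along a nonprincipal ultrafilter. Then $\mu\in\I$, and \eqref{eq:plan} gives $\mu\in O$ and $\mu(s,\sigma,\tau)\le w(s)+\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:rob}
In every finite stochastic game, for every $s$, $\sigma$ and $\varepsilon>0$, there are a pure strategy $\tau$ and a charge $\mu\in\I$ with $\mu(s,\sigma,\tau)\le V^{\mathrm{stat}}(s)+\varepsilon$. Hence $V^{\mathrm{rob}}=V^{\mathrm{stat}}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:open} with $\mathcal O=\{\I\}$, and use \eqref{eq:trivial}.
\end{proof}

\section{One charge for all games}

\begin{theorem}\label{thm:main}
Assume $\MA$. There is a translation-invariant charge $\nu$, carried by a set of density zero, such that in every finite stochastic game and at every initial state $s$,
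\[
 \underline v_\nu(s)=\sup_\sigma\inf_{\tau\ \mathrm{pure}}\nu(s,\sigma,\tau)=w(s),
 \qquad \overline v_\nu(s)=\overline w(s).
\]
Consequently:
\begin{enumerate}
\item $V^{\mathrm{stat}}(s)=V^{\mathrm{rob}}(s)=V^{\mathrm{fix}}(s)$;
\item every number in $[V^{\mathrm{stat}}(s),v(s)]$ is the lower value at $s$ under $\alpha\rho+(1-\alpha)\nu$ for some $\alpha\in[0,1]$;
\item the game from $s$ has a value under every translation-invariant charge if and only if $w(s)=\overline w(s)$, that is, if and only if both players have stationary limiting-average $\varepsilon$-optimal strategies from $s$ for all $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a transfinite recursion, as in the classical constructions of special ultrafilters \cite{Rud56}. Fix a set $D$ of density zero that contains arbitrarily long windows. The open sets $O^k=\{\mu\in\I:\mu(D)>1-1/k\}$ are nonempty and decreasing.

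Up to relabeling, there are $\mathfrak c$ quadruples consisting of a game, an initial state, a strategy of Player~1, and a positive number. List them as $(\Gamma_\xi,s_\xi,\sigma_\xi,\varepsilon_\xi)$, $\xi<\mathfrak c$, and let $w_\xi$ be the stationary guarantee in $\Gamma_\xi$ at $s_\xi$. We choose pure strategies $\tau_\xi$ such that the open sets
\[
 O_\xi=\{\mu\in\I:\mu(s_\xi,\sigma_\xi,\tau_\xi)<w_\xi+\varepsilon_\xi\},
\]
together with the sets $O^k$, have the finite intersection property.

At step $\xi$, let $\mathcal O$ consist of the finite intersections of the sets $O^k$ and $O_\zeta$, $\zeta<\xi$. These are nonempty by induction, and there are fewer than $\mathfrak c$ of them. Proposition~\ref{prop:open}, applied with $\varepsilon_\xi/2$, gives $\tau_\xi$ such that $O_\xi$ meets each of them. This completes the recursion.

By compactness, some $\nu\in\I$ lies in the closures of all the sets $O^k$ and $O_\xi$. Then $\nu(D)=1$ and $\nu(s_\xi,\sigma_\xi,\tau_\xi)\le w_\xi+\varepsilon_\xi$ for every $\xi$. With \eqref{eq:trivial}, this proves the formula for the lower value in all games. Applied to the game with the players exchanged and payoff $1-r$, it gives the formula for the upper value.

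Statements (1) and (3) follow from these formulas and \eqref{eq:trivial}. Statement (2) follows because the lower value is continuous in $\alpha$, and equals $w(s)$ at $\alpha=0$ and $v(s)$ at $\alpha=1$.
\end{proof}

\begin{remark}
The first $\aleph_1$ steps of the recursion involve only countable families $\mathcal O$. Without any additional axiom, therefore, one charge serves any prescribed $\aleph_1$ quadruples.
\end{remark}

\section{Absorbing and level-acyclic games}

Write $s\to s'$ if $s'\ne s$ and $p(s'\mid s,i,j)>0$ for some $i$ and $j$. Call a game \emph{level-acyclic} if this graph has no directed cycle on which $w$ is constant. This holds if no state can be revisited once it is left, and also if $w$ is one-to-one.

In an \emph{absorbing} game, every state except one, $s_0$, is never left and has a constant payoff. Say that $j$ is \emph{absorbing against} a mixed action $x$ at $s_0$ if $p(s_0\mid s_0,x,j)<1$. Let $u_*(x)$ be the minimum, over such $j$, of the expected absorbing payoff conditional on absorption. Let $c_*(x)$ be the minimum of $r(s_0,x,j)$ over the other $j$. An empty minimum is $1$. For $\alpha,c\in[0,1]$, let $f_\alpha(c)$ be the classical value at $s_0$ of the \emph{modified game}, in which the stage payoff at $s_0$ is $\alpha r+(1-\alpha)c$.

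We use the charge $\nu_0\in\I$ constructed in the proof of \cite[Theorem~10]{Ney26}, where the following properties are established. There is a set $D$ of density zero with $\nu_0(D)=1$. Moreover, for $0<\beta<1$, give $\{0,1\}^\N$ the product law in which each coordinate is $1$ with probability $\beta$. Then
\begin{equation}\label{eq:outer}
 \begin{gathered}
 \text{every Borel set of positive probability contains}\\
 \text{a sequence $a$ with }\nu_0(\{t:a_t=1\})=1.
 \end{gathered}
\end{equation}
Put $\mu_\alpha=\alpha\rho+(1-\alpha)\nu_0$.

\begin{theorem}\label{thm:zfc}
\leavevmode
\begin{enumerate}
\item In every level-acyclic game, $\underline v_{\nu_0}=V^{\mathrm{stat}}=V^{\mathrm{rob}}=V^{\mathrm{fix}}$, and the numbers $\underline v_{\mu_\alpha}(s)$, $0\le\alpha\le1$, cover $[V^{\mathrm{stat}}(s),v(s)]$.
\item In every absorbing game, for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:formula}
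 \underline v_{\mu_\alpha}(s_0)=\sup_x\min\bigl\{u_*(x),\,f_\alpha(c_*(x))\bigr\}.
\end{equation}
Moreover, $\{\underline v_\mu(s_0):\mu\in\I\}=[V^{\mathrm{stat}}(s_0),v(s_0)]$.
\end{enumerate}
The formulas for $\underline v_{\nu_0}$ and $\underline v_{\mu_\alpha}$ remain valid when Player~2 is restricted to pure strategies.
\end{theorem}

In the Big Match, $u_*(x)=0$ unless $x$ is the nonabsorbing row, for which $u_*=1$ and $c_*=0$. Thus \eqref{eq:formula} reduces to $f_\alpha(0)=\alpha/(1+\alpha)$, which is Neyman's formula.

Both upper bounds come from the next lemma, which adapts his selection of a pure reply from a random one.

\begin{lemma}\label{lem:select}
Let $\alpha\in[0,1]$, and let $u,c\in\mathbb R^S$ satisfy $c(s)=c(s')$ whenever $u(s)=u(s')$. Put $d(s,x)=u(s)-\min_jPu(s,x,j)$. Suppose that there is $M\ge0$ such that, for all $s$ and $x$:
\begin{enumerate}
\item[(i)] some mixed action $y$ satisfies $Pu(s,x,y)\le u(s)$ and
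\[
 \alpha r(s,x,y)+(1-\alpha)c(s)\le u(s)+M\bigl(u(s)-Pu(s,x,y)\bigr);
\]
\item[(ii)] if $d(s,x)=0$, some $j$ satisfies $p(s\mid s,x,j)=1$ and $r(s,x,j)\le c(s)$.
\end{enumerate}
Then for every $s$ and $\sigma$ there is a pure $\tau$ with $\mu_\alpha(s,\sigma,\tau)\le u(s)$.
\end{lemma}

\begin{proof}
By (i), $d\ge0$. Hence $\{x:d(s,x)=0\}$ is the polytope defined by the inequalities $Pu(s,x,j)\ge u(s)$. If it is empty, $d(s,\cdot)$ is bounded away from zero. Otherwise, Hoffman's error bound for linear inequalities \cite{Hof52} says that the distance from $x$ to it is at most a constant times $d(s,x)$. In either case, by (ii), there is $K\ge0$ such that every $(s,x)$ admits an action $j^1$ with
\[
 Pu(s,x,j^1)\le u(s)+Kd(s,x),\qquad r(s,x,j^1)\le c(s)+Kd(s,x).
\]
Let $j^0$ minimize $Pu(s,x,\cdot)$, and put $\beta=1/(2K+2)$.

Fix $s$ and $\sigma$. Let $x_t$ be Player~1's mixed action at stage $t$, and put $d_t=d(s_t,x_t)$. Draw $a\in\{0,1\}^\N$ from the product law with parameter $\beta$ and, independently, a sequence $z$ of independent uniform variables. At $t\in D$, Player~2 plays $j^{a_t}$. At $t\notin D$, he uses $z_t$ to sample from the mixed action $y_t$ given by (i). For fixed $(a,z)$, this is a pure strategy.

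Under the joint law, $u(s_t)$ is a bounded supermartingale. Its conditional expected decrease is at least $(1-\beta-\beta K)d_t=d_t/2$ for $t\in D$, and is $u(s_t)-Pu(s_t,x_t,y_t)$ for $t\notin D$. These decreases are almost surely summable. Since $S$ is finite, $u(s_t)$ and $c(s_t)$ are almost surely eventually constant, with limits $u_\infty$ and $c_\infty$, and $\E[u_\infty]\le u(s)$.

Now use (i), the strong law for the bounded martingale differences $r_t-r(s_t,x_t,y_t)$, $t\notin D$, and the fact that $D$ has density zero. Almost surely,
\begin{equation}\label{eq:as}
 \lim_{t\to\infty,\ t\in D}d_t=0,\qquad
 \alpha\limsup_{n\to\infty}\frac1n\sum_{t\le n}r_t+(1-\alpha)c_\infty\le u_\infty.
\end{equation}

There is thus a Borel set of pairs $(a,z)$, of positive probability, for which these almost sure statements hold under the corresponding pure strategy and $\E^{a,z}[u_\infty]\le u(s)$. By Fubini's theorem and \eqref{eq:outer}, it contains a pair with $\nu_0(\{t:a_t=1\})=1$. Fix this pair.

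For $t\in D$ with $a_t=1$ we have $g_t\le\E^{a,z}[c(s_t)+Kd_t]$, so $\nu_0(g)\le\E^{a,z}[c_\infty]$. Fatou's lemma and \eqref{eq:as} now give
\[
 \mu_\alpha(g)\le\alpha\rho(g)+(1-\alpha)\E^{a,z}[c_\infty]\le\E^{a,z}[u_\infty]\le u(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zfc}]
\emph{Level-acyclic games.}
Let $k(s)$ be the number of states, including $s$, that can be reached from $s$ by a path on which $w$ is constant. If $s\to s'$ and $w(s')=w(s)$, then $k(s')<k(s)$. Fix $\varepsilon\in(0,1/2)$. For all sufficiently small $\delta>0$, the numbers
\[
 e(s,s')=-\varepsilon\bigl(w(s')-w(s)\bigr)^2+\delta\bigl(k(s')-k(s)\bigr)
\]
are negative whenever $s\to s'$. Put $u=c=w+\varepsilon(1-w^2)+\delta k$. Then
\[
 Pu(s,x,j)-u(s)=\bigl(1-2\varepsilon w(s)\bigr)\bigl(Pw(s,x,j)-w(s)\bigr)+\sum_{s'}p(s'\mid s,x,j)e(s,s').
\]
For a safe action $j$ this is nonpositive, and it is zero only if $p(s\mid s,x,j)=1$. Hence condition (i) of Lemma~\ref{lem:select} holds with $\alpha=M=0$.

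If $d(s,x)=0$, every safe action therefore keeps the state at $s$. By Lemma~\ref{lem:improve} with $C=\{s\}$ and $h=0$, one of them has $r(s,x,j)\le w(s)\le c(s)$. This is condition (ii). Applying Lemma~\ref{lem:select} and letting $\delta$ and $\varepsilon$ tend to zero gives $\underline v_{\nu_0}\le w$, with pure replies. The rest of (1) follows from \eqref{eq:trivial} and continuity in $\alpha$.

\medskip\noindent\emph{Absorbing games: the upper bound.}
Let $F$ be the right side of \eqref{eq:formula}; we may assume $F<1$. Take $u_0\in(F,1)$ different from all absorbing payoffs, and put
\[
 X=\{x:u_*(x)\ge u_0\},\qquad c_0=\sup_{x\in X}c_*(x),
\]
with $c_0=0$ if $X$ is empty. Let $(u,c)$ equal $(u_0,c_0)$ at $s_0$, and let both equal the payoff at each absorbing state. The conditions of Lemma~\ref{lem:select} need checking only at $s_0$. Note that $x\in X$ if and only if $d(s_0,x)\le0$.

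If $X$ is empty, $d(s_0,\cdot)$ is bounded below by a positive constant. Then (ii) is vacuous, and (i) holds for large $M$.

Suppose that $X$ is nonempty. For $x\in X$, the definition of $F$ gives $f_\alpha(c_*(x))\le F$. If every $j$ were absorbing against $x$, then $x$ would guarantee $u_*(x)>F$ in the modified game, which is impossible. This proves (ii).

By continuity, $f_\alpha(c_0)\le F<u_0$. So for all small $\lambda$, the discounted value of the modified game with payoff $\tilde r=\alpha r+(1-\alpha)c_0$ is less than $u_0$. Shapley's operator is a contraction, so its value at $u_0$ is at most $u_0$. Dividing by $\lambda$, we find $M$ such that, for every $x$ and every $M'\ge M$,
\[
 \min_j\bigl[\tilde r(s_0,x,j)-u_0+M'\bigl(Pu(s_0,x,j)-u_0\bigr)\bigr]\le0.
\]
Fix $x$, and consider the matrix with columns $j$ and the two rows $\tilde r-u_0+M(Pu-u_0)$ and $Pu-u_0$. Every mixture of the rows that gives the first positive weight has a nonpositive entry, and by continuity so does the second row. The minimax theorem gives $y$ that makes both rows nonpositive. This is (i), and Lemma~\ref{lem:select} yields the upper bound in \eqref{eq:formula}.

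For $\alpha=1$ we have $F\le v(s_0)$. If Player~2 uses the action $y$ of (i) at every stage, then $\E[u(s_t)]$ is nonincreasing and
\[
 g_t\le\E[u(s_t)]+M\bigl(\E[u(s_t)]-\E[u(s_{t+1})]\bigr).
\]
Hence $\limsup_tg_t\le u_0$, and so $\underline v_\mu(s_0)\le v(s_0)$ for all $\mu\in\I$. Together with (1), this determines the set of lower values.

\medskip\noindent\emph{Absorbing games: the lower bound.}
Fix $x$, and put $c_0=c_*(x)$ and $F_x=\min\{u_*(x),f_\alpha(c_0)\}$. Give Player~2, in the modified game with parameter $c_0$, an extra action that fixes the present and all future payoffs at $u_*(x)$. By Shapley's equation, each discounted value of this auxiliary game is the minimum of $u_*(x)$ and the discounted value of the modified game. Its classical value is therefore $F_x$. Let $\sigma'$ guarantee $F_x-\varepsilon$ in it for all long horizons.

In the original game, let Player~1 play $x$ at the stages in $D$, and follow $\sigma'$ at the other stages, ignoring what happens in $D$. Fix $\tau$. Let $c$ equal $c_0$ at $s_0$ and the payoff at absorbing states, and put $e_t=\E[c(s_t)]$. This sequence has a limit $e$. The expected payoff in the modified game is $\tilde g_t=\alpha g_t+(1-\alpha)e_t$.

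In the auxiliary game, Player~2 can follow $\tau$ by simulating the stages in $D$ privately, and using the extra action if the simulation absorbs. Absorption in $D$ yields at least $u_*(x)$ in conditional expectation. Hence the expected payoff at the $k$th auxiliary stage is at most the value of $\tilde g$ at the $k$th stage outside $D$. Since $D$ has density zero, $\rho(\tilde g)\ge F_x-\varepsilon$.

Finally, let $q_t$ be the probability that $s_t=s_0$ and that Player~2's action at stage $t$ is absorbing against $x$. Then $\sum_{t\in D}q_t<\infty$, and $g_t\ge e_t-q_t$ for $t\in D$. Thus $\nu_0(g)\ge e$, and
\[
 \mu_\alpha(g)\ge\alpha\rho(g)+(1-\alpha)e=\rho(\tilde g)\ge F_x-\varepsilon.\qedhere
\]
\end{proof}

\section{Two games with two nonabsorbing states}

We close with two examples that mark the limits of these results. In the tables below, an asterisk denotes absorption and an arrow denotes a move to the other nonabsorbing state. Otherwise the state does not change.
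\[
 \mathsf G:\ \begin{array}{c|cc}&L&R\\\hline T&0&1\\B&1^*&1^{\to}\end{array}
 \qquad
 \mathsf H:\ \begin{array}{c|cc}&L&R\\\hline T&0^{\to}&0\\B&0^*&0^{\to}\end{array}
 \qquad
 \mathsf K:\ \begin{array}{c|cc}&L&R\\\hline T&1^{\to}&1\\B&1^*&1^{\to}\\C&0&0\end{array}
\]
State $\mathsf H$ is the familiar hide-or-run game (see \cite{KS81}), which Player~1 can leave with a small risk if he takes a long time.

\begin{proposition}\label{prop:ultra}
In the game with nonabsorbing states $\mathsf G$ and $\mathsf H$, we have $w(\mathsf G)=0$ and $v(\mathsf G)=1$. If $\underline v_\mu(\mathsf G)<1$ for some $\mu\in\I$, then there is a nonprincipal ultrafilter $\mathcal U$ such that, for every one-to-one map $e:\N\to\N$, some $A\in\mathcal U$ satisfies $\sum_{t\in A}e(t)^{-3/4}<\infty$.
\end{proposition}

\begin{proof}
Against a stationary strategy, let Player~2 play $L$ at $\mathsf G$ if $B$ has probability zero there, and $R$ otherwise. At $\mathsf H$, let him play $R$ if $B$ has probability zero there, and $L$ otherwise. The payoffs are eventually $0$ almost surely, so $w(\mathsf G)=0$.

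Fix $\mu\in\I$. For a nonnegative sequence $\delta\in\ell^{3/2}$, let $\mathcal J_\delta$ be the family of sets $A$ with $\sum_{t\in A}\delta_t<\infty$, and put $\varphi(\delta)=\sup_{A\in\mathcal J_\delta}\mu(A)$. We claim that
\begin{equation}\label{eq:phi}
 \underline v_\mu(\mathsf G)\ge1-\varphi(\delta).
\end{equation}
Rescale $\delta$ so that $\sum_t\delta_t^{3/2}\le\varepsilon<1$. At $\mathsf G$, let Player~1 play $B$ at stage $t$ with probability $\delta_t$. If this leads to $\mathsf H$, let him play $B$ with probability $\delta_t^{1/2}$ at each stage of that visit. A visit ends no later than the first $L$, so the probability of absorption at $0$ is at most $\varepsilon$.

The probability of being at $\mathsf H$ at stage $t+1$ is at most $\sum_{k=0}^{t-1}\delta_{t-k}(1-\delta_{t-k}^{1/2})^k$. It tends to zero by dominated convergence, because $z^2(1-z)^k\le k^{-2}$ for $z\in[0,1]$ and $k\ge1$.

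Let $q_t$ be the probability that $L$ is played at $\mathsf G$ at stage $t$. The probability of absorption at $1$ is $\sum_t\delta_tq_t\le1$. Hence $\{t:q_t>\eta\}\in\mathcal J_\delta$ for every $\eta>0$, and so $\mu(q)\le\varphi(\delta)$. Thus $\mu(g)\ge1-\varepsilon-\varphi(\delta)$, which proves \eqref{eq:phi}. For $\mu=\rho$ and $\delta_t=1/t$ we have $\varphi(\delta)=0$, so $v(\mathsf G)=1$.

Now suppose that $\underline v_\mu(\mathsf G)<1$. Then $\varphi^*=\inf_\delta\varphi(\delta)>0$. This infimum is attained at some $\delta^*$: sum a minimizing sequence with small positive coefficients. The supremum defining each $\varphi(\delta)$ is attained too: take the union of sufficiently late tails of a maximizing sequence of sets.

Let $A^*$ attain $\varphi(\delta^*)$. Given $\delta$, let $A$ attain $\varphi(\delta+\delta^*)=\varphi^*$. Since $A\cup A^*\in\mathcal J_{\delta^*}$, we have $\mu(A^*\setminus A)=0$. Therefore the proper filter $\{A:\mu(A^*\setminus A)=0\}$, which contains the cofinite sets, meets every $\mathcal J_\delta$. Extend it to an ultrafilter, and take $\delta_t=e(t)^{-3/4}$.
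\end{proof}

Fla\v skov\'a \cite{Fla06} constructed in ZFC an ultrafilter with this property for the exponent $1$ in place of $3/4$. We know of no construction in ZFC for a smaller exponent.

\begin{proposition}\label{prop:above}
In the game with nonabsorbing states $\mathsf K$ and $\mathsf H$, we have $v(\mathsf K)=1/2$, but $\underline v_\mu(\mathsf K)=1$ for some $\mu\in\I$.
\end{proposition}

\begin{proof}
Row $C$ yields $(1-\lambda)v_\lambda(\mathsf K)$ in Shapley's equation, so deleting it does not affect the discounted values. Without it, exchanging the players and replacing $r$ by $1-r$ exchanges the two states. Thus $v(\mathsf K)+v(\mathsf H)=1$. By playing $B$ with a small probability, Player~1 passes from $\mathsf H$ to $\mathsf K$ with probability close to one. So $v(\mathsf H)\ge v(\mathsf K)$, and symmetrically $v(\mathsf K)\ge v(\mathsf H)$.

Let $W_n=\{4^n+1,\dots,4^n+n\}$. Choose an ultrafilter $\mathcal U$ that contains no set $A$ with $\sum_{n\in A}1/n<\infty$, and let $\mu$ be the limit along $\mathcal U$ of the uniform distributions on $W_n$. Fix $\varepsilon\in(0,1)$, and let Player~1 play as follows.
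\begin{itemize}
\item At $\mathsf K$, he plays $C$ outside the windows. In $W_n$, he plays $B$ with probability $\varepsilon/n$, and $T$ otherwise.
\item At $\mathsf H$, he plays $T$ inside the windows. Between $W_n$ and $W_{n+1}$, he plays $B$ with probability $\varepsilon/n^2$.
\end{itemize}
Each gap between windows contains at most one visit to $\mathsf H$, so the probability of absorption at $0$ is at most $2\varepsilon$. Since the gaps grow exponentially, the probability that $W_n$ begins at $\mathsf H$ tends to zero.

Let $q_n$ be the probability that $L$ is played at $\mathsf K$ during $W_n$. Counting absorptions at $1$ gives $\sum_n\varepsilon q_n/n\le1$, so $q_n\to0$ along $\mathcal U$. The probability that Player~1 plays $B$ during $W_n$ is at most $\varepsilon$. Outside these four events, the payoff is $1$ throughout $W_n$. Hence $\mu(g)\ge1-3\varepsilon$.
\end{proof}

A related effect for countably additive weights was found by Ziliotto \cite{Zil16}: the values under irregular weights need not approach $v$.

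Two questions remain. The first is whether $V^{\mathrm{fix}}=V^{\mathrm{stat}}$ is provable for all games in ZFC. By Theorem~\ref{thm:main}, it cannot be refuted if ZFC is consistent. The second concerns the set $\{\underline v_\mu(s):\mu\in\I\}$. It is always an interval containing $v(s)$, and under $\MA$ its least element is $V^{\mathrm{stat}}(s)$. Its supremum is $v(s)$ in absorbing games, and we have not determined it in general.

\end{document}
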